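\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\B{{\mathcal B}}
\def\G{{\mathcal G}}
\def\NN{{\mathcal{NN}}}
\def\KL{{\mathrm{KL}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\bf How Many Labels Can a Large Neural Network Learn?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhan and Xia showed that softmax networks of unlimited width, penalized by a product of layer norms, remain consistent when the number of labels $K$ grows slowly with the sample size $n$. We determine what the labels cost this estimator. First, the threshold for consistency is $K=o(n)$. Second, for one hidden layer in any dimension, and for any depth in dimension one, we find its worst-case empirical Hellinger error over H\"older logits, up to logarithms, as a function of the label frequencies. The lower bound holds for all penalty strengths simultaneously. For equally frequent labels the rate is $(K/n)^{2\alpha/(2\alpha+d)}$, which is minimax. It does not improve when all labels share one feature, and then a small network can have polynomially smaller test error than a large one. Under Zipf's law with exponent $s$, the estimator attains the minimax exponent if and only if $s\ge2+3/d$. Below this threshold, the cost of roughness and the cost of rare labels add up in the exponent, whereas an optimal method pays only the larger one. For rough logits and heavy label tails, a polynomial loss persists at every fixed depth.
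\end{abstract}

\section{Introduction}

Many overparameterized networks end in a softmax over a very large set of labels. The labels may be words, identities or products, and most of them occur only a few times in the sample. A theory of large networks should therefore allow the output layer to be large as well.

\citet{ZX} study deep ReLU networks whose complexity is controlled by a penalty $J$, the product over layers of the largest $\ell_1$ norm of a row. Their error bounds do not deteriorate with the width. They use this to explain why the test error of a regularized network levels off as the network grows. Their Theorem 5 treats classification and lets the number of labels $K$ diverge, but its bound contains the term $K^{3/2}/\sqrt n$. Moreover, with its penalty strength $\lambda\asymp K^2/\sqrt n$, the exact minimizer is the zero network once $K\gg n^{1/4}$. This leads to the following question.

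\begin{center}
\textit{When the penalty strength is chosen as well as possible, how does the error of a large network depend on the number of labels and on their frequencies?}
\end{center}

The answer comes from a property of $J$ that is invisible with one output. At large width, the penalty of a network is the \emph{maximum} of the penalties of its $K$ logits. Reusing a feature across labels earns no discount. In addition, any budget that one label needs is given free to all the others, and the rare labels spend it on noise. Table \ref{tab} shows the resulting rates for $\alpha$-H\"older logits on $[0,1]^d$.

\begin{table}[ht]
\centering
\caption{Worst-case empirical squared Hellinger error, up to logarithms, for one hidden layer or $d=1$, with $\alpha<(d+3)/2$. The second row is for $d=1$ and $K\ge n^{2/(2+\alpha)}$.}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
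\hline
Labels & Attainable & Large network, best $\lambda$\\ \hline
Balanced, $K\le n$ & $(K/n)^{2\alpha/(2\alpha+d)}$ & $(K/n)^{2\alpha/(2\alpha+d)}$\\ \hline
Balanced, one shared feature & $K/n$ & $(K/n)^{2\alpha/(2\alpha+1)}$\\ \hline
Zipf$(s)$; the error is $n^{-1/\zeta}$ & $\zeta=1+\max\{\frac d{2\alpha},\frac1{s-1}\}$ & $\zeta=1+\frac d{2\alpha}+(\frac1{s-1}-\frac d{d+3})_+$\\ \hline
\end{tabular}
\end{table}

Our contributions are the following.
\begin{itemize}
\item We show that deep networks of unlimited width are consistent on hierarchical composition models whenever $K=o(n)$. No estimator can handle more labels (Section \ref{sec:many}).
\item Our main result, Theorem \ref{thm:main}, gives matching upper and lower bounds for general label frequencies. The lower bound covers every choice of $\lambda$, including choices that use the data or the truth.
\item We deduce that the limiting error of a large network can be polynomially larger than that of a small network with the same penalty (Theorem \ref{thm:small}). We also obtain the scaling law for Zipf labels, and a polynomial loss for deep networks in every dimension (Theorem \ref{thm:zipf}).
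\end{itemize}

There are two limitations. When both the number of hidden layers and the dimension exceed one, our upper and lower exponents do not coincide. Also, the general law concerns the empirical error, and we transfer it to the prediction error only in the cases stated.

\subsection{Related work}

\citet{BS} and \citet{YT} estimate class probabilities by networks whose number of nonzero weights is tuned to the sample size. Bounds that allow unlimited width rest on the complexity estimate of \citet{GRS} and on norm-constrained approximation \citep{JWY}. Along these lines, \citet{YZ} obtain minimax rates for shallow regression networks, and \citet{HFRP} treat compositional regression. These two works concern scalar responses. The closest result for a diverging number of labels that we know is that of \citet{ZX}.

The dependence of Rademacher complexities on $K$ is studied by \citet{Maurer}, \citet{Lei} and \citet{FR}. The last of these gives a factor $\sqrt K$ up to powers of $\ln n$. Our Theorem \ref{thm:many} adapts its covering argument so that only $\ln(n/K)$ appears, which is needed to reach $K=o(n)$. Global bounds of this kind give neither the rates of Table \ref{tab} nor lower bounds for the estimator.

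The rate $n^{-(1-1/s)}$ for memorizing Zipf-distributed items appears in \citet{Hutter}. \citet{KB} and \citet{Chen} derive scaling laws for gradient methods in linear bigram and sketched softmax models. We are not aware of earlier work on how label frequencies interact with smoothness for norm-penalized networks. Finally, \citet{SPLN} show that weight decay encourages outputs to share neurons. With many outputs, weight decay and $J$ are different penalties, and our lower bounds concern $J$.

\subsection{Notations}

Put $[K]=\{1,\dots,K\}$, $\ell=\ln n$ and $\sigma(t)=t_+$. Functions are identified with their values at $X_1,\dots,X_n$ when convenient, with $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=\langle u,u\rangle$. For a probability vector $p$, write $p(S)=\sum_{k\in S}p_k$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on the fixed parameters of the model, but never on $n$, $K$, the width or $\lambda$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$, uniformly over the distributions considered.

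\section{Large neural networks for classification with many labels}\label{sec:many}

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in[0,1]^d\times[K]$, and let $\eta_k(x)=\P(Y=k\mid X=x)$. The class $\NN(W,L)$ consists of the networks
\[
x^{(0)}=x,\qquad x^{(j+1)}=\sigma(A^jx^{(j)}+v^j)\quad(0\le j<L),\qquad g(x)=A^Lx^{(L)}\in\R^K
\]
whose $L$ hidden layers have at most $W$ neurons each. With $\|\cdot\|$ the largest $\ell_1$ norm of a row, the penalty is
\[
J(g)=\|A^L\|\prod_{j=0}^{L-1}\max\{\|(A^j,v^j)\|,1\}.
\]
This is the norm of \citet{JWY}, on which the proofs of \citet{ZX} rely. The formula displayed in the latter paper omits the maxima and the first-layer factor. Without that factor, rescaling would make the penalty arbitrarily small.

Let $\Psi$ be the softmax map. The estimator is $\hat p_\lambda=\Psi\circ\hat g_\lambda$, where
\begin{equation}\label{est}
\hat g_\lambda\in\mathop{\rm arg\,min}_{g\in\NN(W,L)}\{\mathcal L(g)+\lambda J(g)\},\qquad \mathcal L(g)=-\frac1n\sum_{i=1}^n\ln\Psi_{Y_i}(g(X_i)).
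\end{equation}
All statements apply to every minimizer. With $H^2(p,q)=\frac12\sum_k(\sqrt{p_k}-\sqrt{q_k})^2$, the empirical error and the prediction error are
\[
R_n(p)=\frac1n\sum_{i=1}^nH^2(\eta(X_i),p(X_i)),\qquad R(p)=\E_XH^2(\eta(X),p(X)).
\]

Our first result requires no lower bound on the class probabilities and no condition on the law of $X$.

\begin{theorem}[Oracle inequality with many labels]\label{thm:many}
Let $2\le K\le n$. Let $g^*\in\NN(W,L)$ be nonrandom with $\sup_x\KL(\eta(x)\|\Psi(g^*(x)))\le b^2$. If $\lambda\ge C\sqrt{LK/n}\,\ln^2(2n/K)$, then with probability at least $1-2e^{-cn\lambda^2}$,
\[
R(\hat p_\lambda)\lesssim b^2+\lambda\{J(g^*)+1\}.
\]
The constants depend only on $d$.
\end{theorem}

Consider the hierarchical composition model $\mathcal H(d,l,\mathcal P)$ of \citet{ZX}. We use only their Theorem 6. It states that, for a large enough fixed $L$, every member is uniformly within $CU^{-\beta_1}$ of a scalar network with $J\le U$ and width polynomial in $U$. Here $\beta_1=l^{-1}\min_{(\alpha,C,t)\in\mathcal P}\alpha/(t+1)$.

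\begin{corollary}[Threshold for consistency]\label{cor}
Suppose $\eta=\Psi\circ f$ with every $f_k\in\mathcal H(d,l,\mathcal P)$, and $K=o(n)$. Fix such an $L$, take the smallest $\lambda$ allowed in Theorem \ref{thm:many}, and let $W$ be sufficiently large. Then w.h.p.
\[
R(\hat p_\lambda)\lesssim\{(K/n)\ln^4(2n/K)\}^{\beta_1/(2\beta_1+1)}\longrightarrow0.
\]
If $K\gtrsim n$, no estimator is uniformly consistent, even over constant logits in a fixed interval.
\end{corollary}

Thus the regression rate of \citet{ZX} carries over to classification, with $n/K$ in place of $n$.

\section{The exact cost of the labels}\label{sec:main}

We now let the labels have different frequencies. Fix $\gamma\ge2$ and $0<\alpha<(d+3)/2$. The following conditions are in force in Sections \ref{sec:main} and \ref{sec:zipf}.
\begin{enumerate}
\item[(C1).] $X$ is uniform on $[0,1]^d$.
\item[(C2).] $\eta_k=\pi_ke^{f_k}/\sum_j\pi_je^{f_j}$. Here $\pi$ is a probability vector with $n^{-\gamma}\le\pi_k\le1-1/\gamma$, and each $f_k$ lies in the unit ball of the H\"older space $H^\alpha(\R^d)$.
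\item[(C3).] Unless another architecture is specified, $W\ge K(n+1)^L$.
\end{enumerate}
Under (C3), additional neurons cannot lower the objective, so we are studying the limit of the error curve in the width. Let $\G_\alpha(\pi)$ be the set of $\eta$ in (C2). Let $\G^1_\alpha(\pi)$ be the subset with \emph{one shared feature}: $f_k=a_k\phi$, where $|a_k|\le1$ and $\phi$ is in the unit H\"older ball.

Put $\theta=d/(2d+3)$ and define, for $U\ge1$,
\begin{equation}\label{V}
V(U)=\sum_{k=1}^K\pi_k\min\{1,\;U^{2\theta}(n\pi_k)^{\theta-1}\}.
\end{equation}
The $k$th term measures the noise that label $k$ can fit with a norm budget $U$ and about $n\pi_k$ observations. Since $V$ is continuous, nondecreasing and at most one, there is a unique $U_*\ge1$ with
\begin{equation}\label{r}
V(U_*)=U_*^{-4\alpha/(d+3-2\alpha)}=:r_n(\pi).
\end{equation}
The middle expression is the squared approximation error at budget $U_*$.

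\begin{theorem}[Exact rate for general label frequencies]\label{thm:main}
Suppose $L=1$ or $d=1$, and write $r=r_n(\pi)$. There is a constant $C=C(d,\alpha,\gamma)$ for which the following hold.
\begin{enumerate}
\item[(a)] Let $\lambda=r\ln n/U_*$. For every $\eta\in\G_\alpha(\pi)$, w.h.p.\ $R_n(\hat p_\lambda)\le r\ln^Cn$. If $\pi$ is uniform, the same bound holds for $R(\hat p_\lambda)$.
\item[(b)] For each $n$ and $\pi$ there is $\eta\in\G^1_\alpha(\pi)$ such that w.h.p.
\[
\inf_{\lambda>0}R_n(\hat p_\lambda)\ge r\ln^{-C}n .
\]
If $d=1$, then also $\inf_{\lambda\ge n^{-1/2}}R(\hat p_\lambda)\ge r\ln^{-C}n$ w.h.p.
\end{enumerate}
\end{theorem}

The benchmark for this rate follows from standard arguments.

\begin{proposition}[Minimax rate]\label{prop:minimax}
With the infimum taken over all estimators,
\[
\inf_{\hat p}\sup_{\eta\in\G_\alpha(\pi)}\E R_n(\hat p)\asymp\sum_k\pi_k\min\{1,(n\pi_k)^{-2\alpha/(2\alpha+d)}\}.
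\]
The lower bound also holds for $R$.
\end{proposition}

An optimal estimator balances bias and variance separately for each label. The network balances them once, in \eqref{r}, for all labels together.

For uniform $\pi$ and $K\le n$, both rates equal $(K/n)^{2\alpha/(2\alpha+d)}$. More generally, if no term of $V(U_*)$ is truncated by the minimum, then
\[
r_n(\pi)=(K_\theta/n)^{2\alpha/(2\alpha+d)},\qquad K_\theta=\Big(\sum_k\pi_k^\theta\Big)^{1/(1-\theta)}.
\]
In this case the network's effective number of labels is the exponential of the R\'enyi entropy of order $d/(2d+3)$, whatever the smoothness of the target.

\subsection{Connection to small networks}

The hard distribution in Theorem \ref{thm:main}(b) has a single feature, which could be learned from all $n$ observations. The large network learns it only at the rate for $n/K$ observations. A narrow last hidden layer forces the labels to pool their data.

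\begin{theorem}[Enlarging a regularized network can increase its error]\label{thm:small}
Let $d=1$, $L=2$ and $\lambda=n^{-1/2}$. Let $\pi$ be uniform with $n^{2/(2+\alpha)}\le K\le n$.
\begin{enumerate}
\item[(a)] With hidden layers of widths $K$ and $2$, every $\eta\in\G_\alpha^1(\pi)$ gives w.h.p.
\[
R(\hat p_\lambda)+R_n(\hat p_\lambda)\lesssim (K/n)\ln n .
\]
\item[(b)] With widths as in (C3), some $\eta\in\G^1_\alpha(\pi)$ gives w.h.p.
\[
\min\{R(\hat p_\lambda),R_n(\hat p_\lambda)\}\ge (K/n)^{2\alpha/(2\alpha+1)}\ln^{-C}n .
\]
\end{enumerate}
\end{theorem}

The depth, the penalty and its strength are the same in both parts. For $K=n^\nu$ with $2/(2+\alpha)\le\nu<1$, the test errors differ by a power of $n$. So a generalization bound that is independent of the width does not make additional width harmless.

\section{Large neural networks under Zipf's law}\label{sec:zipf}

Let $K=n$ and $\pi_k\propto k^{-s}$ with $s>1$ fixed. By Proposition \ref{prop:minimax}, the minimax rate is $n^{-1/\zeta_0}$ up to a logarithm, where
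\[
\zeta_0=1+\max\Big\{\frac d{2\alpha},\frac1{s-1}\Big\}.
\]
We say that the network has \emph{exponent at most $\zeta$} if some nonrandom $\lambda$ gives $R_n(\hat p_\lambda)\le n^{-1/\zeta}\ln^Cn$ w.h.p.\ for every $\eta\in\G_\alpha(\pi)$. It has \emph{exponent at least $\zeta$} if some $\eta\in\G_\alpha^1(\pi)$ gives $\inf_{\lambda>0}R_n(\hat p_\lambda)\ge n^{-1/\zeta}\ln^{-C}n$ w.h.p.

\begin{theorem}[Scaling law]\label{thm:zipf}
\begin{enumerate}
\item[(a)] If $L=1$ or $d=1$, the exponent is exactly
\[
\zeta=1+\frac d{2\alpha}+\Big(\frac1{s-1}-\frac d{d+3}\Big)_+ .
\]
It equals $\zeta_0$ if and only if $s\ge2+3/d$.
\item[(b)] Let $d$ and $L$ be arbitrary and fixed, and suppose $1<\frac d{2\alpha}\le\frac1{s-1}$. Put $\kappa=1+\frac{3s}{d(2-s)}$. The exponent is at least $\zeta_-$ and at most $\zeta_+$, where
\[
\zeta_-=\zeta_0+\frac1\kappa\Big(\frac d{2\alpha}-1\Big)>\zeta_0,\qquad \zeta_+=\zeta_0+\frac{d+3}{2\alpha}-1 .
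\]
\end{enumerate}
\end{theorem}

For example, take $d=10$, $\alpha=1$ and $s=1.2$. An optimal method reaches error $\epsilon$ with about $\epsilon^{-6}$ observations. A large shallow network needs about $\epsilon^{-10.2}$, and a large network of any fixed depth needs at least $\epsilon^{-8.7}$. The gap $\zeta_+-\zeta_-$ tends to zero as $d\to\infty$ with $s$ and $\alpha/d$ fixed.

\section{Proofs}

\subsection{Prerequisites on the penalty and the softmax}

Let $\B_L$ be the set of scalar networks with $L$ hidden layers, any width, and $J\le1$. By \citet[Propositions 2.4 and 2.5]{JWY}, the hidden layers can be rescaled to have norm at most one. The set $\B_L$ is convex and symmetric, and it increases with $L$. A function with $K$ outputs has a representation with $J\le U$ if and only if each output lies in $U\B_L$. Members of $\B_L$ are bounded by one and are 1-Lipschitz for the maximum norm, and the constant $1$ belongs to $\B_L$. Put
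\[
\|u\|_*=\sup_{f\in\B_L}\langle u,f\rangle,\qquad y_k=(\mathbb I\{Y_i=k\})_{i\le n}.
\]

Let $\B_0$ be the set of affine functions whose coefficients have $\ell_1$ norm at most one. Then $\B_L$ is the convex hull of $\{\pm\sigma(u):u\in\B_{L-1}\}$. By Carath\'eodory's theorem in $\R^n$, the values of any member of $\B_L$ at the design points are attained by a member of width $(n+1)^L$. Under (C3), $\hat g_\lambda$ therefore minimizes \eqref{est} over all widths. Comparing it with $\hat g_\lambda+tT$ as $t\downarrow0$ gives
\begin{equation}\label{kkt}
\sum_k\langle y_k-\hat p_{\lambda,k},T_k\rangle\le\lambda U\quad\text{if every $T_k$ is in the uniform closure of }U\B_L .
\end{equation}

We use three published results. The last two are stated on a ball in their sources, and an affine change of variables affects only the constants.
\begin{enumerate}
\item[(F1).] For any $x_1,\dots,x_N\in[0,1]^d$ and independent uniform signs $\epsilon_i$, we have $\E\sup_{f\in\B_L}\sum_i\epsilon_if(x_i)\lesssim\sqrt{LN}$. See \citet{GRS} and \citet[Lemma 2.3]{JWY}.
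\item[(F2).] A function in the unit ball of $H^\alpha$, $\alpha<(d+3)/2$, is uniformly within $C(N^{-\alpha/d}+U^{-2\alpha/(d+3-2\alpha)})$ of a member of $CU\B_1$ with $N$ neurons. A member of $\B_1$ is uniformly within $CN^{-(d+3)/(2d)}$ of a member of $C\B_1$ with $N$ neurons. See \citet[Theorem 2]{YZ} and the references there.
\item[(F3).] A smooth function whose $L_2$-Sobolev norm of order $(d+3)/2$ is at most one lies in the uniform closure of $C\B_1$ \citep[Theorem 1]{MSX}.
\end{enumerate}

Let $\mathcal E(\delta)$, $0<\delta\le1$, be the logarithm of the $\delta$-covering number of $\B_L$ in the supremum norm. Part (a) below is a form of the univariate depth saturation found by \citet{NGBU} and \citet{NN}. We include a proof for our normalization.

\begin{lemma}\label{lem:ent}
(a) If $d=1$, then $\B_L\subseteq5\B_1$. (b) If $L=1$ or $d=1$, then $\mathcal E(\delta)\lesssim\delta^{-2d/(d+3)}\ln(2/\delta)$. (c) In general, $\mathcal E(\delta)\lesssim L\delta^{-2}\ln^2(2/\delta)$.
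\end{lemma}

\begin{proof}
(a) Let $v(f)$ be the total variation on $\R$ of $f'\mathbb I_{(0,1)}$. This is a seminorm with $v(x)=2$ and $v(1)=0$. Passing from $f$ to $\sigma(f)$ sets the derivative to zero on each component of $\{f<0\}$. Either the derivative changes sign on that component, or the component reaches an endpoint of $[0,1]$. In both cases the variation does not increase. Hence each $f\in\B_L$ has $v(f)\le2$. It can be written as $f(0)+\sum_jc_j\sigma(x-t_j)$ with $t_j\in[0,1)$ and $\sum_j|c_j|\le2$, which costs at most $1+2\cdot2$.

(b) Use (a) and the second part of (F2), and round the weights.

(c) By (F1), the fat-shattering dimension of $\B_L$ at scale $\delta$ is $O(L\delta^{-2})$. By \citet[Theorem 12.8]{AB}, the supremum-norm entropy on $N$ points is therefore $O(L\delta^{-2}\ln^2(2N/\delta))$. Apply this to a grid of $O(\delta^{-d})$ points and use the Lipschitz property.
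\end{proof}

If $u,u'\in\R^K$ and $\|u-u'\|_\infty\le\delta$, then
\begin{equation}\label{soft}
|\ln\Psi_k(u)-\ln\Psi_k(u')|\le2\delta,\qquad 2H^2(\Psi(u),\Psi(u'))\le\KL(\Psi(u)\|\Psi(u'))\le\delta^2/2,
\end{equation}
the last step by Hoeffding's lemma. Let $\chi(t)=\max\{-1,\min\{t,1\}\}$. The function $|\chi|$ is subadditive, and $|\chi(t)|\le3|e^{t/2}-1|$. Hence
\begin{equation}\label{clip}
\sum_k\eta_k\,\chi(\ln(p_k/\eta_k))^2\le18H^2(\eta,p).
\end{equation}

Under (C2), $e^{-2}\le\eta_k/\pi_k\le e^2$ and $\eta_k(1-\eta_k)\asymp\pi_k$. There is also a set $S\subset[K]$ with $\pi(S)\asymp\pi(S^c)\asymp1$. Indeed, take a single label of mass at least $1/3$ if there is one, and otherwise add labels until their mass reaches $1/3$.

Finally, fix a smooth nonzero function $\psi:\R^d\to[0,1]$ supported in $(0,1)^d$. For an integer $M\ge1$ and $z\in\{0,\dots,M-1\}^d$, put $\psi_{M,z}(x)=\psi(Mx-z)$. Call $\phi=\sum_z\epsilon_z\psi_{M,z}$, with $\epsilon_z=\pm1$, a \emph{sign pattern of order $M$}. For a small constant $c_0\le1$, the function $c_0M^{-\alpha}\phi$ lies in the unit H\"older ball. The Sobolev norm of $\phi$ of order $t$ is $O(M^t)$, directly for integer $t$ and by interpolation otherwise. By (F3), $\phi$ lies in the closure of $CM^{(d+3)/2}\B_1$.

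\subsection{Proof of Theorem \ref{thm:many}}

Let $\xi_k=y_k-\eta_k$ and $D_n(g)=n^{-1}\sum_i\KL(\eta(X_i)\|\Psi(g(X_i)))$. Since $\sum_k\xi_k=0$,
\[
\mathcal L(g)-\mathcal L(g^*)=D_n(g)-D_n(g^*)-\sum_k\langle\xi_k,g_k-g_k^*\rangle .
\]
Symmetrize conditionally on the design, and apply (F1) to the points with label $k$. This gives
\begin{equation}\label{dual}
\E\|\xi_k\|_*\lesssim\sqrt{L\,\P(Y=k)/n}.
\end{equation}
So $Z=\sum_k\|\xi_k\|_*$ has mean $O(\sqrt{LK/n})$. Changing one observation changes $Z$ by at most $4/n$. By McDiarmid's inequality, $Z\le\lambda/2$ with probability at least $1-e^{-cn\lambda^2}$. On this event,
\[
R_n(\hat p_\lambda)+\tfrac\lambda2J(\hat g_\lambda)\le b^2+\tfrac{3\lambda}2J(g^*)=:E .
\]

Put $U=2E/\lambda$. By \eqref{soft}, the functions $H^2(\eta,\Psi\circ g)$ with $J(g)\le U$ have supremum-norm entropy at most $K\mathcal E(\delta)$ at radius $U\delta$. Dudley's integral, cut at $\delta=\sqrt{K/n}$, and Lemma \ref{lem:ent}(c) give
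\[
\E\sup_{J(g)\le U}(R-R_n)(\Psi\circ g)\lesssim U\sqrt{LK/n}\,\ln^2(2n/K)\lesssim E .
\]
The supremum exceeds its mean by more than $\lambda$ with probability at most $e^{-2n\lambda^2}$. \hfill$\Box$

\subsection{Large and small penalty strengths}

This subsection assumes (C1)--(C3). Put $\mu_k=n\pi_k$. Given $U\ge1$, define
\[
\tau_k^2=\min\{1,U^{2\theta}\mu_k^{\theta-1}\},\qquad M_k=\lceil(\mu_k\tau_k^2)^{1/d}\rceil,
\]
so that $V(U)=\sum_k\pi_k\tau_k^2\ge n^{\theta-1}$. If $\mu_k<1$, then $\tau_k=M_k=1$. Direct substitution gives
\begin{equation}\label{scales}
M_k^d\asymp\mu_k\tau_k^2\ \text{ if }\mu_k\ge1,\qquad \tau_kM_k^{(d+3)/2}\lesssim U\ \text{ for all $k$, with $\asymp$ if }\tau_k<1 .
\end{equation}

The first lemma shows that a small penalty overfits, in every dimension and at every depth.

\begin{lemma}[Small penalty]\label{lem:over}
Let $U\ge1$ be nonrandom. W.h.p., every $\lambda\le cV(U)/U$ gives $R_n(\hat p_\lambda)\ge cV(U)$.
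\end{lemma}

\begin{proof}
Write $V=V(U)$ and $\xi_k=y_k-\eta_k$. Let $T_k$ be $\tau_k$ times the sign pattern of order $M_k$ whose signs are those of $\langle\xi_k,\psi_{M_k,z}\rangle$. By \eqref{scales}, each $T_k$ lies in the closure of $CU\B_L$. Put
\[
Z=\sum_k\langle\xi_k,T_k\rangle=\sum_k\tau_k\sum_z|\langle\xi_k,\psi_{M_k,z}\rangle| .
\]

The variable $n\langle\xi_k,\psi_{M_k,z}\rangle$ is a sum of independent centered terms bounded by one. Its variance is $v\asymp\mu_kM_k^{-d}$, and its fourth moment is at most $3v^2+v$. By H\"older's inequality, its absolute mean is at least
\[
v^{3/2}(3v^2+v)^{-1/2}\gtrsim\min\{\sqrt v,v\}.
\]
Thus label $k$ contributes at least $c\pi_k\tau_k^2$ to $\E Z$, both when $\mu_k\ge1$ and when $\mu_k<1$. So $\E Z\gtrsim V$.

Removing observation $i$ from the sums changes $Z$ by at most $n^{-1}\{\tau_{Y_i}+\sum_k\eta_k(X_i)\tau_k\}$. The Efron--Stein inequality gives ${\rm Var}(Z)\lesssim V/n$. Since $nV\ge n^\theta$, we have $Z\gtrsim V$ w.h.p.

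On the other hand, $|p-\eta|\le2\sqrt\eta\,|\sqrt p-\sqrt\eta|+(\sqrt p-\sqrt\eta)^2$. Together with \eqref{kkt} and the Cauchy--Schwarz inequality, this shows that for every $\lambda$,
\[
Z\le C\lambda U+\sum_k\tau_k\langle1,|\hat p_{\lambda,k}-\eta_k|\rangle\le C\lambda U+C\sqrt{VR_n(\hat p_\lambda)}+2R_n(\hat p_\lambda).
\]
The claim follows.
\end{proof}

The second lemma controls both the error and the fitted norm when the penalty is large. For general $d$ and $L$ we use
\[
V_L(U)=\sum_k\pi_k\min\{1,U\sqrt{L/\mu_k}\}
\]
in place of $V$.

\begin{lemma}[Large penalty]\label{lem:oracle}
Let $U\ge1$ be nonrandom. Let $\bar V=V_L(U)$; if $L=1$ or $d=1$, one may instead take $\bar V=V(U)$. Let $g^*$ be a nonrandom network of depth $L$ and any width, with $\max_k\|g_k^*-\ln\pi_k-f_k\|_\infty\le b\le1$. W.h.p., every $\lambda\ge\ell\bar V/U$ gives
\[
R_n(\hat p_\lambda)+\lambda J(\hat g_\lambda)\lesssim\ell^4\bar V+b^2+\lambda J(g^*).
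\]
\end{lemma}

\begin{proof}
Drop the subscript $\lambda$, and put $p^*=\Psi\circ g^*$, so that $p_k^*\asymp\pi_k$. None of the events below depends on $\lambda$. By optimality,
\begin{equation}\label{basic}
\lambda J(\hat g)-\lambda J(g^*)\le G:=\frac1n\sum_i\ln\frac{\hat p_{Y_i}(X_i)}{p^*_{Y_i}(X_i)} .
\end{equation}
Each logarithm in this sum is at most $C\ell$.

\medskip\noindent{\sc Step 1. Removing the rare labels.}
Let $F$ be the set of labels for which the minimum in the definition of $\bar V$ is at most $\ell^{-2}$. Then $\pi(F^c)\le\ell^2\bar V$. If $\pi(F^c)>1/2$, the lemma follows from $G\le C\ell$ and $R_n\le1$. So assume $\pi(F)\ge1/2$.

Let $I=\{i:Y_i\in F\}$. By Markov's inequality, $|I^c|/n\le\ell^3\bar V$ w.h.p. Write $\bar\eta,\bar p,\bar p^*,\bar\pi$ for the distributions $\eta,\hat p,p^*,\pi$ conditioned on $F$. Given the design and $I$, the labels $Y_i$, $i\in I$, are independent with laws $\bar\eta(X_i)$. For $k\in F$, let $\xi_k$ equal $y_k-\bar\eta_k$ on $I$ and zero elsewhere. Put
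\[
D=\frac1n\sum_{i\in I}\KL(\bar\eta(X_i)\|\bar p(X_i)),\qquad D'=\frac1n\sum_{i\in I}\hat p(F^c\mid X_i).
\]

For $k\in F$ we have $\ln(\hat p_k/p_k^*)\le\ln(\bar p_k/\bar p_k^*)-\hat p(F^c)+C\pi(F^c)$. Also $\KL(\bar\eta\|\bar p^*)\le b^2$ by \eqref{soft}. Hence
\begin{equation}\label{G}
G\le\sum_{k\in F}\langle\xi_k,\hat g_k-g_k^*\rangle-D-D'+b^2+C\ell^4\bar V .
\end{equation}
Conditioning a distribution $p$ on $F$ moves it by at most $p(F^c)$ in $H^2$. So $R_n(\hat p)\lesssim D+D'+\ell^3\bar V$. In view of \eqref{basic} and \eqref{G}, it remains to prove that w.h.p.
\begin{equation}\label{goal}
\sum_{k\in F}\langle\xi_k,\hat g_k-g_k^*\rangle\le\frac{\ell\bar V}{2U}\{J(\hat g)+J(g^*)\}+\frac D2+C(\ell\bar V+b^2).
\end{equation}

Suppose first that $\bar V=V_L(U)$. The argument for \eqref{dual} gives
\[
\E\sum_{k\in F}\|\xi_k\|_*\lesssim\sum_{k\in F}\sqrt{L\pi_k/n}\le\bar V/U,
\]
and Markov's inequality proves \eqref{goal}. From now on $\bar V=V(U)$, and $L=1$ or $d=1$.

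\medskip\noindent{\sc Step 2. Smoothing each label at its own scale.}
For $k\in F$, divide $[0,1]^d$ into $M_k^d$ equal cubes. Let $\Pi_k$ be the orthogonal projection in $\R^I$ onto the functions that are affine on each cube. Put $u_k=\Pi_k\xi_k$, extended by zero outside $I$.

By \eqref{scales}, $nM_k^{-d}\ge\mu_kM_k^{-d}\gtrsim\ell^2$. Divide each cube into $4^d$ equal subcubes. Since $\eta(F\mid x)\gtrsim1$, Chernoff's bound shows that w.h.p., for all $k\in F$, each subcube contains $\asymp nM_k^{-d}$ points indexed by $I$. Condition on such a design and such an $I$.

An affine function on a cube retains at least half of its maximal absolute value throughout one corner subcube. It follows that the diagonal entries of $\Pi_k$, and hence all its entries, are $O(M_k^d/n)$. The matrix $\Pi_k$ is block diagonal, so it is also bounded as an operator on $\ell_\infty$.

Each coordinate of $u_k$ is a sum of independent centered terms of size $O(M_k^d/n)$, with total variance $O(\pi_kM_k^d/n)$. By Bernstein's inequality, it exceeds $\pi_k/(4e^2)$ in absolute value with probability at most $2e^{-c\ell^2}$. Moreover $\E\|u_k\|_n^2\lesssim\pi_kM_k^d/n\lesssim\pi_k^2\tau_k^2$. Thus w.h.p.
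\begin{equation}\label{smooth}
\|u_k\|_\infty\le\frac{\pi_k}{4e^2}\quad(k\in F),\qquad\sum_{k\in F}\frac{\|u_k\|_n^2}{\pi_k}\le\ell\bar V .
\end{equation}

Next consider a neuron $\sigma(w)$ with $w\in\B_0$. We have
\[
\langle\xi_k-u_k,\sigma(w)\rangle=\langle\xi_k,\sigma(w)-\Pi_k\sigma(w)\rangle .
\]
The vector $\sigma(w)-\Pi_k\sigma(w)$ vanishes except on the $O(M_k^{d-1})$ cubes where $w$ changes sign, and its entries are $O(1/M_k)$. So the inner product has variance $O(\pi_k/(nM_k^3))$ and terms of size $O(1/(nM_k))$.

Apply Bernstein's inequality on an $n^{-3}$-net of $\B_0$, which has polynomial size. Since $\mu_k/M_k\gtrsim\ell^2$, the variance term dominates both the other Bernstein term and the discretization error. Using Lemma \ref{lem:ent}(a) when $L>1$, and then \eqref{scales}, we obtain w.h.p.
\begin{equation}\label{rough}
\|\xi_k-u_k\|_*\lesssim\sqrt{\frac{\ell\pi_k}{nM_k^3}}\asymp\frac{\sqrt\ell\,\pi_k\tau_k^2}U\qquad(k\in F).
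\end{equation}

\medskip\noindent{\sc Step 3. Absorbing the smooth part.}
Put $\xi_k'=u_k-\bar\pi_k\sum_{j\in F}u_j$. Since $\sum_{j\in F}\xi_j=0$, we have
\[
\xi_k-\xi_k'=(\xi_k-u_k)-\bar\pi_k\sum_{j\in F}(\xi_j-u_j).
\]
By \eqref{rough}, $\sum_k\|\xi_k-\xi_k'\|_*\lesssim\sqrt\ell\,\bar V/U$. For large $n$, this part of the noise is covered by the first term on the right of \eqref{goal}.

At each $X_i$ with $i\in I$, we have $\sum_k\xi_k'=0$, and $|\xi_k'|\le\bar\eta_k/2$ by \eqref{smooth}. So $q=\bar\eta+2\xi'$ is a probability vector. Since $\KL(q\|\bar p)\ge0$,
\[
2\sum_k\xi_k'\ln\frac{\bar p_k}{\bar\eta_k}\le\KL(q\|\bar\eta)+\KL(\bar\eta\|\bar p)\le4\sum_k\frac{\xi_k'^2}{\bar\eta_k}+\KL(\bar\eta\|\bar p).
\]
This step requires no bound on the fitted logits.

Up to a term independent of $k$, the difference $\hat g_k-g_k^*$ is within $b$ of $\ln(\bar p_k/\bar\eta_k)$. Furthermore,
\[
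b\sum_k|\xi_k'|\le b^2+\sum_k\frac{\xi_k'^2}{\bar\eta_k},\qquad\sum_k\frac{\xi_k'^2}{\bar\eta_k}\lesssim\sum_k\frac{u_k^2}{\pi_k}.
\]
Sum over $i\in I$, divide by $n$, and use \eqref{smooth}. This gives $\sum_k\langle\xi_k',\hat g_k-g_k^*\rangle\le D/2+C(\ell\bar V+b^2)$, which proves \eqref{goal}.
\end{proof}

The third lemma supplies a target that is close to $\pi$ but cannot be fitted with a small norm.

\begin{lemma}[A hard shared feature]\label{lem:hard}
Let $M\to\infty$ with $M^d\le n$, and put $h=c_0M^{-\alpha}$. Let $U'\ge\ell$, and suppose $\mathcal E(ch/U')=o(M^d)$ for every fixed $c\in(0,1)$. There is $\eta\in\G_\alpha^1(\pi)$ with $\max_k\|f_k\|_\infty\le h$ such that, w.h.p., every network with $J(g)\le U'$ satisfies
\[
\min\{R_n(\Psi\circ g),R(\Psi\circ g)\}\gtrsim h^2 .
\]
\end{lemma}

\begin{proof}
Put $t=(2+\gamma)U'/h$ and $c_1=\int\psi^2$. The class $\{\chi\circ f:f\in t\B_L\}$ has a uniform $c_1/8$-net of size $\exp(o(M^d))$, consisting of functions bounded by one.

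For a net point $v$ and a uniformly random sign pattern $\phi$ of order $M$, Hoeffding's inequality gives $\P(\int v\phi>c_1/8)\le e^{-cM^d}$. So we can fix $\phi$ with $\int v\phi\le c_1/8$ for all net points. By Hoeffding's inequality for the design, w.h.p.\ $\langle v,\phi\rangle\le c_1/4$ for all net points, and $\|\phi\|_n^2\ge7c_1/8$. Consequently
\begin{equation}\label{far}
\|\phi-\chi\circ f\|_n\ge\langle\phi-\chi\circ f,\phi\rangle\ge c_1/2\qquad(f\in t\B_L).
\end{equation}

Take $f_k=h\phi$ for $k\in S$ and $f_k=0$ otherwise. Given $g$ with $J(g)\le U'$, let $p=\Psi\circ g$ and $e_k=\ln(p_k/\eta_k)$. Since $\pi(S)\asymp\pi(S^c)\asymp1$, \eqref{clip} yields $k\in S$ and $j\notin S$ with $\|\chi(e_k-e_j)\|_n^2\lesssim R_n(p)$. Now $e_k-e_j=h(f-\phi)$, where
\[
f=\{g_k-g_j-\ln(\pi_k/\pi_j)\}/h\in t\B_L .
\]
Since $h|\chi\circ f-\phi|\le2|\chi(e_k-e_j)|$, \eqref{far} gives $R_n(p)\gtrsim h^2$. The same argument in $L_2([0,1]^d)$ applies to $R$.
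\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Since $V(U)\ge\min\{1,U^{2\theta}n^{\theta-1}\}$, equation \eqref{r} implies
\begin{equation}\label{rlow}
r\ge n^{-2\alpha/(2\alpha+d)} .
\end{equation}
In particular, $U_*=r^{-(d+3-2\alpha)/(4\alpha)}$ is at most polynomial in $n$.

\medskip\noindent\textit{Part (a).}
Approximate each $f_k$ using (F2), or by zero if that is better, and add the constant $\ln\pi_k$. This gives $g^*$ with $b\le1$, $b^2\lesssim r$ and $J(g^*)\lesssim U_*+\ell$. Lemma \ref{lem:oracle} with $U=U_*$ gives w.h.p.
\[
R_n(\hat p_\lambda)\lesssim\ell^4r,\qquad J(\hat g_\lambda)\lesssim\ell^3U_* .
\]

Now let $\pi$ be uniform. If $K>n$, then $r=1$ and there is nothing more to prove. Otherwise $r=(K/n)^{2\alpha/(2\alpha+d)}$. By Lemma \ref{lem:ent}(b), the networks with $J\lesssim\ell^3U_*$ have a uniform $\sqrt r$-net whose log-cardinality is at most $\ell^CKr^{-d/(2\alpha)}=\ell^Cnr$. Since $0\le H^2\le1$, Bernstein's inequality gives $R\le2R_n+C\ell^Cr$ on the whole net w.h.p. By \eqref{soft} and the triangle inequality for $H$, the bound passes to $\hat p_\lambda$.

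\medskip\noindent\textit{Part (b).}
Put $\lambda_0=cr/U_*$, with $c$ from Lemma \ref{lem:over}. For every $\eta\in\G_\alpha(\pi)$, that lemma gives w.h.p.
\begin{equation}\label{smalllam}
R_n(\hat p_\lambda)\gtrsim r\qquad\text{for all }\lambda\le\lambda_0 .
\end{equation}

For $t\ge1$ we have $V(tU)\le t^{2\theta}V(U)$, and $2\theta<1$. So $U_1=\ell^{C_1}U_*$ satisfies $\ell V(U_1)/U_1\le\lambda_0$ when $C_1$ is large enough. Suppose $\max_k\|f_k\|_\infty\le\sqrt r$. Apply Lemma \ref{lem:oracle} with $U=U_1$ and the constant network $g_k^*=\ln\pi_k$. W.h.p.,
\begin{equation}\label{norm}
J(\hat g_\lambda)\le C\,\frac{\ell^4V(U_1)+r}{\lambda_0}+C\ell\le\ell^4U_1=:U'\qquad\text{for all }\lambda\ge\lambda_0 .
\end{equation}

Choose $M=\lceil\ell^{C_2}r^{-1/(2\alpha)}\rceil$ and $h=c_0M^{-\alpha}\le\sqrt r$. By \eqref{rlow}, $M^d\le n$ for large $n$. By Lemma \ref{lem:ent}(b),
\[
\frac{\mathcal E(ch/U')}{M^d}\lesssim\ell\Big(\frac{U'}{M^{(d+3)/2-\alpha}}\Big)^{2d/(d+3)} .
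\]
Since $M^{(d+3)/2-\alpha}\ge\ell^{C_2(d+3-2\alpha)/2}U_*$, the right side tends to zero when $C_2$ is large enough. Take $\eta$ from Lemma \ref{lem:hard}. By \eqref{norm}, both errors are at least $ch^2\ge r\ell^{-C}$ for all $\lambda\ge\lambda_0$. Together with \eqref{smalllam}, this proves the first claim.

It remains to bound $R$ when $d=1$ and $n^{-1/2}\le\lambda\le\lambda_0$. Comparison with the zero network gives $J(\hat g_\lambda)\le\ln K/\lambda\lesssim\ell\sqrt n$. Divide $[0,1]$ into $\lceil n/\ell^2\rceil$ equal intervals. W.h.p.\ none contains more than twice its expected number of design points. By \eqref{soft}, the oscillation of $H(\eta,\hat p_\lambda)$ on each interval is at most
\[
\omega=C\ell^3n^{-1/2}+C(\ell^2/n)^{\min\{\alpha,1\}},
\]
which is $o(\sqrt r)$ by \eqref{rlow}. Thus $R_n\le4R+4\omega^2$, and \eqref{smalllam} gives $R(\hat p_\lambda)\gtrsim r$. \hfill$\Box$

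\begin{remark}
An obstruction to pooling labels is present for every $d$ and $L$. Let $\pi$ be uniform with $K\le n$, and take $U=(n/K)^{(d+3)/(2d)}$, so that $V(U)=1$. Combine Lemma \ref{lem:over} with $J(\hat g_\lambda)\le\ln K/\lambda$. W.h.p., for every $\lambda$, either $R_n(\hat p_\lambda)\ge c$ or every fitted logit has Lipschitz constant $O((n/K)^{(d+3)/(2d)}\ln K)$.
\end{remark}

\subsection{Proofs of Proposition \ref{prop:minimax} and Corollary \ref{cor}}

\noindent\textit{Proof of Proposition \ref{prop:minimax}.}
In this proof let $M_k=\lceil\mu_k^{1/(2\alpha+d)}\rceil$.

For the upper bound, estimate $\eta_k$ by $\tilde\eta_k=\pi_k$ if $\mu_k<1$. Otherwise let $\tilde\eta_k$ be the least squares fit to $y_k$ by polynomials of degree $\lfloor\alpha\rfloor$ on each of $M_k^d$ equal cubes. The function $\eta_k/\pi_k$ has bounded H\"older norm, so in the second case
\[
\E\|\tilde\eta_k-\eta_k\|_n^2/\pi_k\lesssim\pi_kM_k^{-2\alpha}+M_k^d/n .
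\]
Project $\tilde\eta(x)$ onto the simplex in the norm $(\sum_ku_k^2/\pi_k)^{1/2}$, and use $H^2(\eta,p)\le\sum_k(p_k-\eta_k)^2/\eta_k$.

For the lower bound, exchange $S$ and $S^c$ if necessary so that $S$ carries at least half of the sum in the statement. For $k\in S$, let $f_k$ be $h_k=c_0M_k^{-\alpha}$ times a sign pattern of order $M_k$. Let $f_k=0$ for $k\notin S$. Given an estimator $\hat p$, which we may assume positive, put
\[
\hat f_k=\chi\Big(\ln\frac{\hat p_k\,\pi(S^c)}{\pi_k\,\hat p(S^c)}\Big).
\]
Apply \eqref{clip} after merging the labels in $S^c$, which does not increase $H$. This gives $\sum_{k\in S}\pi_k(\hat f_k-f_k)^2\lesssim H^2(\eta,\hat p)$ pointwise.

Given the design, flipping the sign $(k,z)$ changes the law of the labels by at most $C\mu_kh_k^2\|\psi_{M_k,z}\|_n^2$ in Kullback--Leibler divergence. For each $(k,z)$, Chebyshev's inequality gives $\|\psi_{M_k,z}\|_n^2\asymp M_k^{-d}$ w.h.p., and then this divergence is $O(1)$. By Assouad's two-point argument \citep[Section 2.7]{Tsy}, each sign contributes at least $c\pi_kh_k^2M_k^{-d}$ to the average of either risk. Summing over $k\in S$ and $z$ finishes the proof. \hfill$\Box$

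\medskip\noindent\textit{Proof of Corollary \ref{cor}.}
Place the $K$ scalar approximants side by side. This gives $J(g^*)\le U$, and $b^2\lesssim U^{-2\beta_1}$ by \eqref{soft}. Apply Theorem \ref{thm:many} with $U=\lambda^{-1/(2\beta_1+1)}$, noting that $n\lambda^2\to\infty$.

The converse is the classical bound for estimating a distribution on $K$ points. It also follows from the preceding argument with uniform $\pi$ and constants $f_k=\pm c$ on $S$, since each flip has divergence $O(n/K)=O(1)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:small}}

Part (b) is a case of Theorem \ref{thm:main}(b). For part (a), put $\mu=n/K$ and $U=\mu^{(2-\alpha)/(2\alpha)}$. The condition on $K$ implies $K^{-2\alpha}\le1/\mu$ and $\lambda U\le1/\mu$. By (F2), the shared feature $\phi$ is uniformly within $b\lesssim\mu^{-1/2}$ of some $\tilde\phi\in CU\B_1$ with $K$ neurons. The network
\[
g_k^*=a_k\{\sigma(\tilde\phi)-\sigma(-\tilde\phi)\}
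\]
has the stated widths, and $J(g^*)\lesssim U$.

Write $G(p)=n^{-1}\sum_i\ln\{p_{Y_i}(X_i)/\eta_{Y_i}(X_i)\}$. By \eqref{soft} and Hoeffding's inequality, $G(\Psi\circ g^*)\ge-C(b^2+\ell/n)$ w.h.p. Optimality then gives $G(\hat p_\lambda)\ge-CK\ell/n$.

Also $J(\hat g_\lambda)\le\sqrt n\ln K\le n$. After rescaling, the networks with these widths and $J\le n$ have $O(K)$ parameters, all bounded by $n$. Hence they admit a uniform $1/n$-net of log-cardinality $O(K\ell)$. For each fixed $p$,
\[
\E\big[e^{nG(p)/2}\mid X_1,\dots,X_n\big]\le e^{-nR_n(p)},\qquad\E e^{nG(p)/2}\le e^{-nR(p)} .
\]
Markov's inequality and a union bound give, w.h.p.\ on the net,
\[
G(p)/2+\max\{R_n(p),R(p)\}\le CK\ell/n .
\]
By \eqref{soft}, this extends to $\hat p_\lambda$. Combining it with the lower bound on $G(\hat p_\lambda)$ proves (a). \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:zipf}}

Put $q=1-1/s$. Splitting the sum at $k=\delta^{-1/s}$ shows that, for fixed $\rho\in(0,1)$ and $1/n\le\delta\le1$,
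\begin{equation}\label{zipf}
\sum_k\pi_k\min\{1,(\delta/\pi_k)^\rho\}\asymp\delta^{\min\{\rho,q\}},
\end{equation}
with an additional factor of at most $\ell$ when $\rho=q$. Taking $\delta=1/n$ and $\rho=2\alpha/(2\alpha+d)$ gives the value of $\zeta_0$.

\medskip\noindent\textit{Part (a).}
The function $V(U)$ is the sum \eqref{zipf} with $\rho=1-\theta$ and $\delta=U^{2d/(d+3)}/n$. Equation \eqref{r} therefore reads, up to logarithms,
\[
n=r^{-\zeta},\qquad\zeta=\max\Big\{\frac1{1-\theta},\frac1q\Big\}+\frac d{2\alpha}-\frac d{d+3} .
\]
Substitute $1/(1-\theta)=1+d/(d+3)$ and $1/q=1+1/(s-1)$, and apply Theorem \ref{thm:main}. Since $d/(2\alpha)>d/(d+3)$, we have $\zeta=\zeta_0$ exactly when $1/(s-1)\le d/(d+3)$.

\medskip\noindent\textit{Part (b).}
The assumptions give $q<1/2$ and $\zeta_0=1/q$. By \eqref{zipf}, $V_L(U)\lesssim(U^2/n)^q$ for all $U\ge1$.

For the upper bound, put $r=n^{-1/\zeta_+}$ and $U=r^{-(d+3-2\alpha)/(4\alpha)}$. Then $(U^2/n)^q=r$. By (F2) and Lemma \ref{lem:oracle} with $\lambda=\ell V_L(U)/U$, we get $R_n(\hat p_\lambda)\lesssim\ell^4r$ w.h.p.

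For the lower bound, put
\[
r=n^{-1/\zeta_-},\qquad m=nr^{1/q},\qquad U_0=m^{(d+3)/(2d)} .
\]
Then $m^\kappa=r^{-(d/(2\alpha)-1)}\ge1$ and $V(U_0)\asymp r$. By Lemma \ref{lem:over}, w.h.p.\ $R_n(\hat p_\lambda)\gtrsim r$ for all $\lambda\le\lambda_0:=cr/U_0$.

The definition of $\kappa$ is equivalent to
\[
\frac{(1-2q)\kappa}2=\frac{d+3}{2d}-q .
\]
So $U_1=\ell^{C_1}m^{\kappa/2}\ge U_0$ satisfies
\[
\frac{\ell V_L(U_1)}{U_1}\le C\ell^{1-C_1(1-2q)}\frac r{U_0}\le\lambda_0
\]
when $C_1$ is large enough. As in \eqref{norm}, if $\max_k\|f_k\|_\infty\le\sqrt r$, then w.h.p.\ $J(\hat g_\lambda)\le U':=\ell^4U_1$ for all $\lambda\ge\lambda_0$.

Take $M=\lceil\ell^{C_2}r^{-1/(2\alpha)}\rceil$ and $h=c_0M^{-\alpha}\le\sqrt r$. Since $d/(2\alpha)<\zeta_-$, we have $M^d\le n$ for large $n$. By Lemma \ref{lem:ent}(c),
\[
\frac{\mathcal E(ch/U')}{M^d}\lesssim\frac{\ell^2U'^2}{M^{d-2\alpha}}\le\ell^{10+2C_1-C_2(d-2\alpha)},
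\]
which tends to zero when $C_2$ is large enough. Lemma \ref{lem:hard} now provides $\eta\in\G_\alpha^1(\pi)$ for which, w.h.p., $R_n(\hat p_\lambda)\gtrsim h^2\ge r\ell^{-C}$ for all $\lambda\ge\lambda_0$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Anthony and Bartlett(1999)]{AB} Anthony, M. and P. L. Bartlett (1999). \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press.

\bibitem[Bos and Schmidt-Hieber(2022)]{BS} Bos, T. and J. Schmidt-Hieber (2022). Convergence rates of deep ReLU networks for multiclass classification. \emph{Electronic Journal of Statistics} 16.

\bibitem[Chen et al.(2026)]{Chen} Chen, Z., L. Zheng, P. Liu, Z. Zhou, and D.-X. Zhou (2026). Metric-dependent scaling laws for sketched multiclass softmax regression. arXiv:2611.31995.

\bibitem[Foster and Rakhlin(2019)]{FR} Foster, D. J. and A. Rakhlin (2019). $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468.

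\bibitem[Golowich et al.(2018)]{GRS} Golowich, N., A. Rakhlin, and O. Shamir (2018). Size-independent sample complexity of neural networks. \emph{Conference on Learning Theory}.

\bibitem[Huang et al.(2026)]{HFRP} Huang, S., L. Fiorito, L. Rosasco, and T. Poggio (2026). Learning sparse compositional functions with norm-constrained neural networks. arXiv:2605.25608.

\bibitem[Hutter(2021)]{Hutter} Hutter, M. (2021). Learning curve theory. arXiv:2102.04074.

\bibitem[Jiao et al.(2023)]{JWY} Jiao, Y., Y. Wang, and Y. Yang (2023). Approximation bounds for norm constrained neural networks with applications to regression and GANs. \emph{Applied and Computational Harmonic Analysis} 65. arXiv:2201.09418.

\bibitem[Kunstner and Bach(2025)]{KB} Kunstner, F. and F. Bach (2025). Scaling laws for gradient descent and sign descent for linear bigram models under Zipf's law. Preprint.

\bibitem[Lei et al.(2019)]{Lei} Lei, Y., \"U. Dogan, D.-X. Zhou, and M. Kloft (2019). Data-dependent generalization bounds for multi-class classification. \emph{IEEE Transactions on Information Theory} 65.

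\bibitem[Mao et al.(2024)]{MSX} Mao, T., J. W. Siegel, and J. Xu (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

\bibitem[Maurer(2016)]{Maurer} Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. \emph{Algorithmic Learning Theory}.

\bibitem[Nakhleh and Nowak(2026)]{NN} Nakhleh, J. and R. D. Nowak (2026). Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546.

\bibitem[Neumayer et al.(2023)]{NGBU} Neumayer, S., A. Goujon, P. Bohra, and M. Unser (2023). Approximation of Lipschitz functions using deep spline neural networks. \emph{SIAM Journal on Mathematics of Data Science} 5.

\bibitem[Shenouda et al.(2024)]{SPLN} Shenouda, J., R. Parhi, K. Lee, and R. D. Nowak (2024). Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression. \emph{Journal of Machine Learning Research} 25.

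\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Yang and Zhou(2024)]{YZ} Yang, Y. and D.-X. Zhou (2024). Nonparametric regression using over-parameterized shallow ReLU neural networks. \emph{Journal of Machine Learning Research} 25. arXiv:2306.08321.

\bibitem[Yara and Terada(2024)]{YT} Yara, A. and Y. Terada (2024). Nonparametric logistic regression with deep learning. Preprint.

\bibitem[Zhan and Xia(2024)]{ZX} Zhan, H. and Y. Xia (2024). Consistency for large neural networks: Regression and classification. arXiv:2409.14123.

\end{thebibliography}
\end{document}
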